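\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}_N}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{A Short Proof of Strong Convergence\\ for Distortion Risk Measure Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang, Heidergott, Hu, and Peng optimize a Distortion Risk Measure (DRM) with three coupled recursions, which update quantiles, quantile gradients, and the decision variable. We give a short proof of their strong convergence theorem under weaker assumptions. One inequality for linear recursions yields both the boundedness and the consistency of the two trackers, and the rest of the argument is deterministic. We also settle two points about the statement. Its uniform lower bound on the density can never hold, so we work with a pathwise bound that holds for natural models. Under this bound the iterates converge to a limit set of the projected gradient flow, and their limit is stationary whenever it exists. It exists if the stationary set is countable, and an example shows that it need not exist in general.
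\end{abstract}

\section{Introduction}

A decision maker who cares about the tails of an outcome can express this through a Distortion Risk Measure (DRM), a weighted average of its quantiles. Gradient search on a DRM requires quantile gradients, and each of these is a ratio of two unknown functions evaluated at an unknown point. The Distortion-Measure form (DM-form) algorithm of \citet{jhhp} therefore estimates the quantiles and their gradients recursively while the decision variable moves.

Their main convergence result, the first theorem of their Section~4, says that the decision variable converges almost surely to a limit set of a projected ordinary differential equation (ODE). The proof rests on five auxiliary results. These include a general convergence theorem for projected stochastic approximation (SA), applied once on each of the three timescales, and a two-stage stability analysis of the gradient tracker, first in mean square and then pathwise.

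Our proof starts from the observation that both trackers have the form
\[
x_{k+1}=x_k+\gamma_k(u_k-\kappa_kx_k+\text{noise}),\qquad \liminf_k\kappa_k>0 .
\]
Such a recursion satisfies, almost surely,
\[
\limsup_k\|x_k-r_k\|\le\limsup_k\|u_k/\kappa_k-r_k\|
\]
for all sequences $\{r_k\}$ with increments $o(\gamma_k)$. The choice $r_k=0$ gives boundedness, and hence shows that the decision variable moves slowly. Taking $r_k$ to be a function of the decision variable then gives consistency.

There are two contributions.
\begin{itemize}
\item We prove strong convergence from this inequality, which needs one application of the Robbins--Siegmund theorem. We need no ODE for the trackers, no uniform moment bounds, and no ordering between the two fast timescales. Appendices~\ref{app:aux} and~\ref{app:main} contain the whole proof.
\item We show that the original density assumption must be relaxed before it can be satisfied, and we verify the relaxed version from conditions on the model. After this repair, one clause of the original theorem, the existence of a single limit point, is false without a further condition. We give a counterexample and a sufficient condition.
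\end{itemize}

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:dm} states the algorithm and the results, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Problem Formulation \& Preliminaries}\label{sec:prelim}

We use the setting of \citet{jhhp}. The decision variable $\theta$ ranges over a compact convex set $\Theta\subset\R^d$. An input $X\in\mathcal X$ with density $f_X(\cdot;\theta)$ produces the outcome $Y=\mathcal L(X)$, which has distribution function $F(\cdot;\theta)$ and density $f(\cdot;\theta)$. Given a distortion function $w$ and a grid $0<z_0<\dots<z_N<1$, the discretized DRM is
\[
\J(\theta)=\sum_{i=1}^N\omega_iQ_i(\theta),\qquad Q_i(\theta)=F^{-1}(z_i;\theta),\qquad \omega_i=w(1-z_{i-1})-w(1-z_i).
\]
Write $d_i=\nabla Q_i$. Differentiating $F(Q_i(\theta);\theta)=z_i$ gives
\begin{equation}\label{eq:implicit}
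\nabla_\theta F(y;\theta)+f(y;\theta)\,d_i(\theta)=0\qquad\text{at }y=Q_i(\theta).
\end{equation}
The functions $-\nabla_\theta F(y;\theta)$ and $f(y;\theta)$ are estimated by
\[
G_1(X;\theta,y)=-\mathbf 1\{\mathcal L(X)\le y\}\,\nabla_\theta\ln f_X(X;\theta),\qquad
G_3(Y;y,h)=\frac1h\,\K\Big(\frac{Y-y}{h}\Big).
\]
The first is the usual unbiased score function estimator. The kernel in the second satisfies $\int\K=1$, $\int s\K(s)\,ds=0$, $\int s^2|\K(s)|\,ds<\infty$, and $\int\K^2<\infty$.

Let $C(\theta)=\{v:\langle v,x-\theta\rangle\le0\text{ for all }x\in\Theta\}$ be the normal cone to $\Theta$ at $\theta$. The projected gradient ODE is
\begin{equation}\label{eq:ode}
\dot\theta(t)=\nabla\J(\theta(t))+p(t),\qquad p(t)\in-C(\theta(t)).
\end{equation}
A solution is a Lipschitz curve in $\Theta$ that satisfies \eqref{eq:ode} for almost every $t$. The set of stationary points is
\[
S=\{\theta\in\Theta:\nabla\J(\theta)\in C(\theta)\}.
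\]
We use the term \emph{limit set} in the invariance sense of the ODE method \citep{ky,benaim}. It means a nonempty compact connected set, each point of which lies on a solution that stays in the set for all $t\in\R$.

\section{Related Literature}\label{sec:lit}

Two lines of work are relevant.

\textbf{Optimization of Quantiles and Risk Measures.}
\citet{glynn} estimate DRM gradients by integrating quantile gradients. The three-timescale scheme, in which \eqref{eq:implicit} is solved recursively, is due to \citet{hu22}. \citet{hu25} give a black-box version and analyze it through coupled ODEs. The closest work is \citet{jhhp}, from which we take the algorithm and the theorem. The kernel estimates below also appear there, as does the linearization of the quantile recursion, which they use for moment bounds. More recently, \citet{cao} treat piecewise polynomial distortions with a different algorithm, whose quantile gradient tracker is kept bounded by projection. \citet{wang} show in a reinforcement learning setting that quantile iterates eventually stay in a fixed interval of positive density. Proposition~\ref{prop:density}(b) uses the same idea.

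\textbf{Convergence Analysis of SA.}
The standard tool for coupled recursions is the ODE method \citep{borkar,ky}. Under projection it requires equicontinuity of the projection term, which is delicate when the update is noisy \citep{bm}. \citet{vidyasagar} analyzes two timescales with the theorem of \citet{rs} instead. He assumes Lipschitz equilibrium maps, global exponential stability, and biases that are summable against the step-sizes, none of which is available here. Our Lemma~\ref{lem:track} is a variant of classical lemmas on recursive averages that follow a slow target, such as that of \citet{rusz}. Its proof splits a recursion into a noiseless part and a noise part, as in \citet{tsitsiklis}. For the decision variable we use the integral form of a variational inequality \citep{brezis} and the familiar argument that the objective cannot keep descending through a non-stationary level \citep{benaim,davis}.

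These tools are known. The simplification comes from stating the tracking lemma with multiplicative noise and for all slow comparison sequences at once, so that stability becomes a special case of tracking.

\section{The DM-Form: Strong Convergence}\label{sec:dm}

Let $\F_k=\sigma(X_0,\dots,X_{k-1})$. Given $\F_k$, the input $X_k$ has density $f_X(\cdot;\theta_k)$, and $Y_k=\mathcal L(X_k)$. From fixed initial values with $\theta_0\in\Theta$, the algorithm computes, for $i=1,\dots,N$,
\begin{align}
D_{k+1,i}&=D_{k,i}+\gamma^D_k\big(G_1(X_k;\theta_k,q_{k,i})-G_3(Y_k;q_{k,i},h_k)D_{k,i}\big),\label{eq:D}\\
q_{k+1,i}&=q_{k,i}+\gamma^q_k\big(z_i-\mathbf 1\{Y_k\le q_{k,i}\}\big),\label{eq:q}\\
\theta_{k+1}&=\varphi_\Theta(\theta_k+\gamma^\theta_kg_k),\qquad g_k=\sum_{i=1}^N\omega_iD_{k,i},\label{eq:theta}
\end{align}
where $\varphi_\Theta$ is the Euclidean projection onto $\Theta$. Let $I_{k,i}$ be the closed interval with endpoints $q_{k,i}$ and $Q_i(\theta_k)$.

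\begin{assumption}\label{a:smooth}
The functions $f$ and $\nabla_\theta F$ are continuous on $\R\times\Theta$, and each $Q_i$ is continuously differentiable on $\Theta$.
\end{assumption}

\begin{assumption}\label{a:step}
The step-sizes and bandwidths are positive and deterministic, and

\noindent(a) $\sum_k\gamma^\theta_k=\infty$, $\sum_k\big((\gamma^q_k)^2+(\gamma^D_k)^2\big)<\infty$, $\gamma^\theta_k=o(\gamma^q_k)$, and $\gamma^\theta_k=o(\gamma^D_k)$;

\noindent(b) $h_k\to0$ and $\sum_k(\gamma^D_k)^2/h_k<\infty$.
\end{assumption}

\begin{assumption}\label{a:score}
There is a constant $C_g$ with $\|\nabla_\theta\ln f_X(x;\theta)\|\le C_g$ on $\mathcal X\times\Theta$.
\end{assumption}

\begin{assumption}\label{a:density}
There is a constant $C_f$ such that, with probability one,

\noindent(a) $\liminf_k\min_{y\in I_{k,i}}f(y;\theta_k)>0$ for each $i$, and $\sup_{k,y}f(y;\theta_k)\le C_f$;

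\noindent(b) $\sup_{k,y}|f''(y;\theta_k)|<\infty$, where the derivatives are taken in $y$.
\end{assumption}

Each assumption is implied by the one with the same number in \citet{jhhp}. In particular, we do not require $\gamma^q_k=o(\gamma^D_k)$. Our density lower bound may depend on the sample path and is needed only for large $k$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{a:smooth}--\ref{a:density} hold, and let $\Lambda$ be the set of accumulation points of $\{\theta_k\}$. The following hold with probability one.
\begin{enumerate}
\item[(i)] For each $i$, $q_{k,i}-Q_i(\theta_k)\to0$ and $D_{k,i}-d_i(\theta_k)\to0$.
\item[(ii)] The sequence $\{\theta_k\}$ converges to $\Lambda$, which is a limit set of \eqref{eq:ode} and contains a stationary point. In particular, if $\theta_k\to\theta^*_N$, then $\nabla\J(\theta^*_N)=0$ when $\theta^*_N$ is interior, and $\nabla\J(\theta^*_N)\in C(\theta^*_N)$ when it is on the boundary.
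\item[(iii)] If $\J(S)$ has empty interior, then $\J(\theta_k)$ converges and $\Lambda\subset S$. If $S$ is finite or countable, then $\theta_k$ converges to a point of $S$.
\end{enumerate}
\end{theorem}

Part (ii) gives the limit set and stationarity assertions of the original theorem, and part (i) gives the accompanying claim about the trackers. Part (iii) contains the original corollary for strictly concave $\J$, where $S$ is a single point.

The original theorem also asserts that $\lim_k\theta_k$ exists with no condition on $S$. The status of this clause depends on the density assumption, which is stated there with a deterministic lower bound valid for all $k$.

\begin{proposition}\label{prop:density}
Let Assumptions~\ref{a:smooth}, \ref{a:step}(a), and~\ref{a:score} hold.

\noindent(a) For no $i$ is there a constant $\varepsilon>0$ such that, with probability one, $f(y;\theta_k)\ge\varepsilon$ for all $k$ and all $y\in I_{k,i}$.

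\noindent(b) If $f$ and $f''$ are bounded on $\R\times\Theta$, and $f(Q_i(\theta);\theta)>0$ for all $i$ and $\theta$, then Assumption~\ref{a:density} holds.
\end{proposition}

By (a), the hypotheses of the original theorem are never met, so as printed it is vacuously true, including the clause in question. Our proof of Theorem~\ref{th:main} makes no use of this fact, and by (b) our hypotheses cover the intended models. For such models the clause can fail.

\begin{proposition}\label{prop:example}
There are a kernel and a smooth model, with $N=2$ and $\Theta=[-\delta,\delta]$, that satisfy Assumptions~\ref{a:smooth} and~\ref{a:score} (also in their original form) and the conditions of Proposition~\ref{prop:density}(b), and have the following property. For any step-sizes satisfying Assumption~\ref{a:step}(a), there are non-increasing bandwidths satisfying Assumption~\ref{a:step}(b) for which $\{\theta_k\}$ almost surely visits both endpoints of $\Theta$ infinitely often.
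\end{proposition}

Thus a condition such as the one in Theorem~\ref{th:main}(iii) is needed for convergence to a point.

\section{Conclusions}\label{sec:concl}

Strong convergence of the DM-form algorithm follows from one tracking inequality and the variational inequality of the projection. The proof uses only that the decision variable is slower than both trackers. We have not treated the mean squared error rates of \citet{jhhp}, whose proofs use the deterministic density bound. We also leave open whether $\Lambda\subset S$ can fail for this algorithm when $\J(S)$ contains an interval.

\appendix

\section{Proofs of Theorems}

\subsection{Auxiliary Results}\label{app:aux}

We use the almost-supermartingale theorem of \citet{rs}. Let $V_k,A_k,B_k,W_k$ be nonnegative and $\F_k$-measurable, with
\begin{equation}\label{eq:RS}
\E[V_{k+1}\mid\F_k]\le(1+A_k)V_k+B_k-W_k,\qquad\sum_k(A_k+B_k)<\infty\quad\text{a.s.}
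\end{equation}
Then, almost surely, $V_k$ has a finite limit and $\sum_kW_k<\infty$.

\begin{lemma}\label{lem:track}
Let $x_0$ and $\gamma_k>0$ be deterministic, with $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$, and let
\[
x_{k+1}=x_k+\gamma_k(u_k-\kappa_kx_k+m_k).
\]
Suppose that the vectors $u_k$ and scalars $\kappa_k$ are $\F_k$-measurable and bounded by a constant, and that $\liminf_k\kappa_k>0$ a.s. Suppose that $m_k$ is $\F_{k+1}$-measurable, with
\[
\E[m_k\mid\F_k]=0,\qquad\gamma_k^2\,\E[\|m_k\|^2\mid\F_k]\le s_k(1+\|x_k\|^2)
\]
for summable constants $s_k$. Then, on one event of probability one,
\begin{equation}\label{eq:track}
\limsup_k\|x_k-r_k\|\le\limsup_k\|u_k/\kappa_k-r_k\|
\end{equation}
for every sequence $\{r_k\}$ with $r_{k+1}-r_k=o(\gamma_k)$.
\end{lemma}

\begin{proof}
Put $\lambda_k=\gamma_k\kappa_k$. Almost surely, $\lambda_k\in(0,1)$ for large $k$ and $\sum_k\lambda_k=\infty$. Define a noiseless copy of the recursion by $\bar x_0=x_0$ and $\bar x_{k+1}=(1-\lambda_k)\bar x_k+\gamma_ku_k$. For large $k$,
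\[
\bar x_{k+1}-r_{k+1}=(1-\lambda_k)(\bar x_k-r_k)+\lambda_k\big(u_k/\kappa_k-r_k+o(1)\big).
\]
If $\rho$ exceeds the right side of \eqref{eq:track}, then eventually
\[
\|\bar x_{k+1}-r_{k+1}\|-\rho\le(1-\lambda_k)\big(\|\bar x_k-r_k\|-\rho\big),
\]
and so $\limsup_k\|\bar x_k-r_k\|\le\rho$. Hence \eqref{eq:track} holds for $\bar x_k$. The case $r_k=0$ shows that $\{\bar x_k\}$ is bounded.

It remains to show that $V_k=\|x_k-\bar x_k\|^2\to0$. Since $x_{k+1}-\bar x_{k+1}=(1-\lambda_k)(x_k-\bar x_k)+\gamma_km_k$,
\[
\E[V_{k+1}\mid\F_k]\le(1-\lambda_k)^2V_k+s_k\big(1+2\|\bar x_k\|^2+2V_k\big).
\]
This gives \eqref{eq:RS} with $W_k=|\lambda_k|V_k$, $B_k=s_k(1+2\|\bar x_k\|^2)$, and $A_k=2s_k+\big((1-\lambda_k)^2-1+|\lambda_k|\big)^+$, whose last term vanishes for large $k$. So $V_k$ converges and $\sum_k|\lambda_k|V_k<\infty$, which forces the limit to be zero.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

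In the first two steps we suppress the index $i$.

\textbf{Step 1: Both trackers satisfy Lemma~\ref{lem:track}.}
Let $\kappa^q_k=\int_0^1f\big(q_k+s(Q(\theta_k)-q_k);\theta_k\big)\,ds$ be the mean of the density over $I_k$. Then
\[
z-F(q_k;\theta_k)=\kappa^q_k\,(Q(\theta_k)-q_k).
\]
So \eqref{eq:q} has the required form, with $u^q_k=\kappa^q_kQ(\theta_k)$ and noise $F(q_k;\theta_k)-\mathbf 1\{Y_k\le q_k\}$. We take $s_k=(\gamma^q_k)^2$, and Assumption~\ref{a:density}(a) gives the conditions on $\kappa^q_k$ and $u^q_k$.

For \eqref{eq:D}, take the conditional means of $G_1$ and $G_3$:
\[
u^D_k=-\nabla_\theta F(q_k;\theta_k),\qquad
\kappa^D_k=\int\K(s)f(q_k+h_ks;\theta_k)\,ds=f(q_k;\theta_k)+O(h_k^2).
\]
The last equality is Taylor's formula with Assumption~\ref{a:density}(b). Thus $\|u^D_k\|\le C_g$, $|\kappa^D_k|\le C_f\int|\K|$, and $\liminf_k\kappa^D_k>0$. The noise is $G_1-G_3D_k$ minus its conditional mean, so its conditional second moment is at most
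\[
2C_g^2+2C_fh_k^{-1}\|D_k\|^2\int\K^2 .
\]
We may therefore take $s_k$ to be a constant multiple of $(\gamma^D_k)^2/h_k$.

From now on we fix a sample path on which Assumption~\ref{a:density} holds and \eqref{eq:track} holds for all $2N$ trackers.

\textbf{Step 2: Three choices of $r_k$.}
First take $r_k=0$ for the gradient trackers. They are then bounded, and so is $g_k$. Since projection is nonexpansive, $\theta_{k+1}-\theta_k=O(\gamma^\theta_k)$. By Assumption~\ref{a:step}(a), $r_k=P(\theta_k)$ is now admissible in \eqref{eq:track}, for either tracker, whenever $P$ is Lipschitz on $\Theta$.

Next take $r_k=Q(\theta_k)=u^q_k/\kappa^q_k$ for the quantile tracker. This gives $q_k-Q(\theta_k)\to0$. By \eqref{eq:implicit} and uniform continuity on compact sets, $u^D_k-\kappa^D_kd(\theta_k)\to0$, and hence $u^D_k/\kappa^D_k-d(\theta_k)\to0$.

Finally, given $\varepsilon>0$, choose a polynomial map $P$ with $\max_\Theta\|P-d\|\le\varepsilon$, and take $r_k=P(\theta_k)$ for the gradient tracker. This gives $\limsup_k\|D_k-d(\theta_k)\|\le2\varepsilon$, and (i) follows.

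\textbf{Step 3: The limit set.}
By (i), $g_k=\nabla\J(\theta_k)+o(1)$. The velocities $v_k=(\theta_{k+1}-\theta_k)/\gamma^\theta_k$ are bounded, and the projection in \eqref{eq:theta} satisfies
\begin{equation}\label{eq:VI}
\langle g_k-v_k,\,x-\theta_{k+1}\rangle\le0\qquad\text{for all }x\in\Theta.
\end{equation}
Let $\bar\theta$ interpolate the points $\theta_k$ linearly at the times $t_k=\sum_{j<k}\gamma^\theta_j\to\infty$. It is a Lipschitz curve in $\Theta$, with derivative $v_k$ on $(t_k,t_{k+1})$. Since $\theta_{k+1}-\theta_k\to0$, the set $\Lambda$ is the decreasing intersection of the closures of $\bar\theta([T,\infty))$. It is therefore nonempty, compact, and connected, and $\operatorname{dist}(\theta_k,\Lambda)\to0$. Moreover, for each $x\in\Theta$ and almost every $t$, \eqref{eq:VI} gives
\[
\frac{d}{dt}\,\tfrac12\|\bar\theta(t)-x\|^2\le\langle\nabla\J(\bar\theta(t)),\bar\theta(t)-x\rangle+o(1)\qquad(t\to\infty).
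\]
Let $\theta_{k_n}\to\vartheta\in\Lambda$. By the Arzel\`a--Ascoli theorem, a subsequence of $\bar\theta(t_{k_n}+\cdot)$ converges locally uniformly to a Lipschitz curve $\theta:\R\to\Lambda$ with $\theta(0)=\vartheta$. Integrating the last inequality and passing to the limit, we get
\[
\tfrac12\|\theta(t')-x\|^2-\tfrac12\|\theta(t)-x\|^2\le\int_t^{t'}\langle\nabla\J(\theta(s)),\theta(s)-x\rangle\,ds\qquad(t<t',\ x\in\Theta).
\]
At every $t$ where $\theta$ is differentiable, divide by $t'-t$ and let $t'\downarrow t$ to obtain
\begin{equation}\label{eq:VIode}
\langle\nabla\J(\theta(t))-\dot\theta(t),\,x-\theta(t)\rangle\le0\qquad\text{for all }x\in\Theta.
\end{equation}
This is \eqref{eq:ode}, so $\Lambda$ is a limit set.

\textbf{Step 4: Stationarity.}
With $x=\theta(s)$, the left side of \eqref{eq:VIode} is largest at $s=t$. Its derivative in $s$ vanishes there, which says that $\frac{d}{dt}\J(\theta(t))=\|\dot\theta(t)\|^2$. If $\vartheta$ maximizes $\J$ over $\Lambda$, the solution above must therefore stay at $\vartheta$ for $t\ge0$, and \eqref{eq:VIode} gives $\vartheta\in S$. Since $C(\vartheta)=\{0\}$ at interior points, (ii) is proved.

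For (iii), suppose that $\liminf_k\J(\theta_k)<\ell<\limsup_k\J(\theta_k)$. Then $\J(\theta_k)\ge\ell>\J(\theta_{k+1})$ for infinitely many $k$. Along these indices, \eqref{eq:VI} with $x=\theta_k$ and the mean value theorem give
\[
\|v_k\|^2\le\langle g_k,v_k\rangle=\frac{\J(\theta_{k+1})-\J(\theta_k)}{\gamma^\theta_k}+o(1)\le o(1).
\]
By \eqref{eq:VI}, any accumulation point of these $\theta_k$ lies in $S$, and $\J$ equals $\ell$ there. So every such $\ell$ belongs to $\J(S)$. If $\J(S)$ has empty interior, it follows that $\J(\theta_k)$ converges. Every point of $\Lambda$ then maximizes $\J$ over $\Lambda$, so $\Lambda\subset S$. If $S$ is at most countable, this applies, and the connected set $\Lambda\subset S$ is a single point. \qed

\subsection{Proof of Proposition~\ref{prop:density}}

We again suppress $i$.

\textbf{Part (a).}
Suppose that such an $\varepsilon$ exists. A density integrates to one, so $|q_k|\le\max_\Theta|Q|+1/\varepsilon$ for all $k$, almost surely. On the other hand, $f(q_k;\theta_k)>0$ and continuity give $\mathbb P(Y_k>q_k\mid\F_k)>0$ almost surely. By induction, the event $\{Y_k>q_k\text{ for all }k<n\}$ has positive probability for every $n$. On this event $q_n=q_0+z\sum_{k<n}\gamma^q_k$, which violates the bound for large $n$.

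\textbf{Part (b).}
By Assumption~\ref{a:score}, $f_X(\cdot;\theta)\ge e^{-C_g\operatorname{diam}\Theta}f_X(\cdot;\theta')$ for all $\theta,\theta'\in\Theta$. The same inequality passes to the laws of $Y$ and to their continuous densities. Hence $f>0$ on $I\times\Theta$, where $I$ is the compact interval $Q(\Theta)$. Choose $\varepsilon,b>0$ such that $f(y;\theta)\ge\varepsilon$ whenever $\operatorname{dist}(y,I)\le b$ and $\theta\in\Theta$.

Let $\pi_k$ be the point of $I$ nearest to $q_k$, and put $\rho_k=|q_k-\pi_k|$. Since $\pi_k$ lies between $q_k$ and $Q(\theta_k)$, we have $(q_k-\pi_k)(F(q_k;\theta_k)-z)\ge\varepsilon\rho_k\min\{\rho_k,b\}$. Therefore
\[
\E[\rho_{k+1}^2\mid\F_k]\le\E[(q_{k+1}-\pi_k)^2\mid\F_k]\le\rho_k^2-2\varepsilon\gamma^q_k\rho_k\min\{\rho_k,b\}+(\gamma^q_k)^2 .
\]
By \eqref{eq:RS} and $\sum_k\gamma^q_k=\infty$, $\rho_k\to0$ almost surely. So $f(\cdot;\theta_k)\ge\varepsilon$ on $I_k$ for large $k$. \qed

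\subsection{Proof of Proposition~\ref{prop:example}}

We make two quantile gradients cancel, so that the kernel bias decides the direction of motion.

\textbf{The model.}
Let $\psi(u)=e^{-1/u^2}\sin(1/u)$ with $\psi(0)=0$. This function is smooth and odd. Choose a smooth density $\phi$ on $\R$, positive exactly on $(-2,2)$, and a smooth function $\chi$ with compact support in $(-2,2)$, such that
\[
\phi(-1+u)=\tfrac14,\qquad\phi(1+u)=\tfrac14+\psi'(u),\qquad\chi(\pm1+u)=\pm1\qquad\text{for }|u|\le\tfrac14 .
\]
This is possible because $|\psi'|<10^{-4}$ on that range. Let $Z$ have density $\phi$ and distribution function $\Phi$. Fix $\delta>0$ with $\delta\max|\chi'|<1$, and set
\[
X=Y=T_\theta(Z),\qquad T_\theta(u)=u+\theta\chi(u),\qquad\theta\in[-\delta,\delta].
\]
Each $T_\theta$ is an increasing diffeomorphism. The density $f$ is smooth in $(y,\theta)$, positive on $\mathcal X=(-2,2)$, and independent of $\theta$ outside a compact subinterval of $\mathcal X$. So $f$, $f''$, and the score are bounded. Also, $F^{-1}(z;\theta)=T_\theta(\Phi^{-1}(z))$ and its $\theta$-derivative are continuous on $[0,1]\times\Theta$, where $\Phi^{-1}(0)=-2$ and $\Phi^{-1}(1)=2$.

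Take $z_1=\Phi(-1)$, $z_2=\Phi(1)$, any $z_0\in(0,z_1)$, and a distortion function with $\omega_1=\omega_2=\frac12$. Then $Q_1=-1-\theta$, $Q_2=1+\theta$, and $\J\equiv0$. The density equals $\frac14$ at both quantiles, so Proposition~\ref{prop:density}(b) applies for any bandwidths. Let $\K$ be the uniform density on $[-1,1]$.

\textbf{A constant bandwidth.}
Suppose that $h_k=h\le\frac14$ for all large $k$, with $\psi(h)\ne0$. Then $\kappa^D_k$ is eventually the mean of $f(\cdot;\theta_k)$ over $[q_k-h,q_k+h]$. Its lower limit is positive by Assumption~\ref{a:density}(a) and the uniform continuity of $f$. So Lemma~\ref{lem:track} still applies to all trackers, and the first two choices in Step~2 give $q_{k,i}-Q_i(\theta_k)\to0$. By \eqref{eq:implicit}, the pair $(u^D_k,\kappa^D_k)$ then tends to $(-\frac14,\frac14)$ for $i=1$, and to $(\frac14,\frac14+\psi(h)/h)$ for $i=2$. Using \eqref{eq:track} with constant $r_k$, we obtain
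\[
g_k\to\frac12\Big(\frac1{1+4\psi(h)/h}-1\Big)\qquad\text{a.s.}
\]
This limit has the sign of $-\psi(h)$. Since $\sum_k\gamma^\theta_k=\infty$, almost surely $\theta_k=-\delta\operatorname{sign}\psi(h)$ for all large $k$.

\textbf{A decreasing bandwidth.}
For $j\ge1$, let $\eta_j=1/((j+\frac12)\pi)<\frac14$, so that $\psi(\eta_j)$ has sign $(-1)^j$. We set $h_k=\eta_j$ for $n_j\le k<n_{j+1}$, where $n_1=0$ and the other $n_j$ are chosen inductively. Given $n_1,\dots,n_j$, consider the run that keeps the bandwidth $\eta_j$ from time $n_j$ on. By the preceding paragraph, we can choose $n_{j+1}>n_j$ so large that, in this run,
\[
\mathbb P\big(\theta_{n_{j+1}}\ne(-1)^{j+1}\delta\big)\le2^{-j},\qquad\text{and also}\qquad\sum_{k\ge n_{j+1}}(\gamma^D_k)^2\le2^{-j}\eta_{j+1}.
\]
The second bound gives Assumption~\ref{a:step}(b). The first remains valid for the final bandwidth sequence, because $\theta_{n_{j+1}}$ does not depend on later bandwidths. By the Borel--Cantelli lemma, almost surely $\theta_{n_{j+1}}=(-1)^{j+1}\delta$ for all large $j$. \qed

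\end{document}
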